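# On the dimension of composite inequality systems with the perturbation property in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the intermediate spaces of a finite convex composite inequality system can be if the system has the perturbation property at every feasible point. No additional set constraint is imposed. Every infinite-dimensional Hilbert space contains a convex body for which dimension 2 suffices near each point, while no finite dimension suffices for all points at once. In $\mathbb R^n$, where dimension $n$ suffices for every closed convex set, local dimension $k\ge2$ can force total dimension at least $(1-1/k)(n-1)$. If the system must also keep the multipliers of a given convex constraint, local dimension 3 can force total dimension at least $n-\log_2n-8$.

**Key words.** best approximation, perturbation property, convex composite constraint, constraint qualification, characteristic class, lower bound

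**AMS subject classifications.** Primary, 41A65; Secondary, 41A29, 90C46, 55R40

## 1. Introduction

Let $X$ be a real Hilbert space, and consider a finite system

$$A_i(x):=H_i(F_i(x))\le0,\qquad i=1,\dots,m.\tag{S}$$

Here $F_i$ is a continuously Fréchet differentiable map from $X$ into a Hilbert space $Y_i$, and $H_i$ is a continuous convex function on $Y_i$. We say that (S) *describes* its solution set $K$, and we call

$$D=\dim Y_1+\dots+\dim Y_m$$

the *dimension* of (S). The system has the *perturbation property* at $x^*\in K$ if, for every $x\in X$,

$$x^*\in P_K(x)\iff x^*=x-\sum_{i\in I(x^*)}\lambda_ih_i\quad\text{for some }\lambda_i\ge0,\ h_i\in\partial A_i(x^*).\tag{1.1}$$

In this formula $P_K$ is the metric projection and $I(x^*)$ is the set of active indices. The definition is that of Li and Ng [15], with their convex set $C$ equal to $X$.

For affine constraints and general $C$, Deutsch, Li, and Ward [7] characterized the property by the strong CHIP. Li and Jin [14] treated convex constraints and differentiable constraints. For composite constraints, Li and Ng proved that at a regular point the property is equivalent to the basic constraint qualification for the convexified system [15, Theorem 3.7]. They also gave a sufficient condition for regularity when $D$ is finite [15, Theorem 3.13]. Convex sets with nonconvex descriptions were studied further in [11, 13, 17].

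The theorems of [15] concern one point $x^*$. In an approximation problem this point is the unknown, so one would like a single system for which (1.1) holds throughout $K$. This forces $K$ to be convex (Proposition 2.1). Every closed convex set has such a system: take $F_1$ to be the identity and $H_1$ the distance to $K$. But that system has $D=\dim X$ and merely restates the problem. The formula reduces the number of unknowns only when $D$ is smaller. Local reductions of this kind are familiar from amenability [18] and cone reducibility [4].

Suppose, then, that near each point of $K$ the theorem of Li and Ng yields (1.1) for some system of dimension $k$. Is there one system of moderate dimension that serves all points? We construct convex bodies showing that in general there is not.

- In every infinite-dimensional $X$, one can have $k=2$ while no finite $D$ is possible (Theorem 3.1). The value $k=2$ is the least for which this happens.
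- In $\mathbb R^n$, for each $k\ge2$, one can force $D\ge(1-1/k)(n-1)$ (Theorem 3.2). Thus the trivial bound $n$ cannot be replaced by $cn+C(k)$ with any absolute constant $c<1$.
- If the system must also keep the multipliers of a given convex constraint, then $k=3$ can force $D\ge n-\log_2n-8$ (Theorem 4.5). In particular, this bound holds for every factorization $H\circ F$ of that constraint.

We know of no earlier lower bound for $D$ beyond the dimension of the normal cones, which is at most $k$ in these examples. The number of polynomial inequalities needed for a polyhedron has been studied without constraint qualifications [3, 5]. It is also known that the boundary faces of a manifold with corners need not be embedded [12]. Neither fact bounds $D$ from below, since one convex function of three variables can absorb arbitrarily many scalar inequalities.

Section 3 rests on the classical fact that the tautological line bundle over $\mathbb{RP}^d$ needs $d+1$ generating sections; compare Swan [21]. Section 4 needs a different argument, which uses the convexity of the $H_i$. Its main step is a vanishing theorem for the cohomology of a family of projections onto a polygon. The use we make of that theorem is modeled on the Andreotti–Frankel theorem [2].

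## 2. Notation and preliminary results

We write $d_K$, $\operatorname{bd}K$, and $N_K$ for the distance function, boundary, and normal cone of $K$. The negative polar of a set $W$ is $W^\circ$, and the adjoint of an operator $T$ is $T^*$. A *convex body* is a bounded closed convex set with nonempty interior. *Smooth* means $C^\infty$.

Subdifferentials are taken in Clarke's sense, so that

$$\partial A_i(x)=F_i'(x)^*\partial H_i(F_i(x))\tag{2.1}$$

by [15, Proposition 2.5]. Given (S), put

$$F=(F_1,\dots,F_m),\qquad H(y_1,\dots,y_m)=\max_iH_i(y_i),\qquad A=H\circ F=\max_iA_i.$$

Let $M(x^*)$ be the cone of all sums $\sum\lambda_ih_i$ allowed in (1.1).

We need regularity only when $m=1$ and $K$ is convex. The *convexification* of $A$ at $x^*$ is

$$\tilde A(x)=H\big(F(x^*)+F'(x^*)(x-x^*)\big).$$

In this case [15, Definition 3.4] says that a point with $A(x^*)=0$ is *regular* if

$$K\subseteq\{\tilde A\le0\}\subseteq x^*+N_K(x^*)^\circ.\tag{2.2}$$

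Points with $A(x^*)<0$ are always regular.

**PROPOSITION 2.1.** *Let (S) describe a nonempty set $K$.*

(i) *If (S) has the perturbation property at every point of $K$, then $K$ is convex.*

(ii) *If $K$ is convex, the property holds at $x^*$ if and only if $N_K(x^*)=M(x^*)$. In that case*

$$\ker F'(x^*)\perp N_K(x^*).\tag{2.3}$$

*Proof.* Part (i) is the usual argument for the convexity of suns. Let $x^*\in P_K(x)$. Since $M(x^*)$ is a cone, $x^*$ is a nearest point to $x^*+\tau(x-x^*)$ for all $\tau>0$. Letting $\tau\to\infty$ gives $x-x^*\in(K-x^*)^\circ$. Hence $x$ has the same distance to $K$ as to its closed convex hull. Points having a nearest point in $K$ are dense [8], so the two distance functions agree and the two sets coincide.

For convex $K$, we have $x^*=P_K(x)$ exactly when $x-x^*\in N_K(x^*)$. This gives the equivalence in (ii). By (2.1), $M(x^*)$ lies in the range of $F'(x^*)^*$, which gives (2.3). □

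**DEFINITION 2.2.** *A convex body $K$ is* locally $k$-representable *if, for each $x_0\in K$, some system of dimension $k$ describes $K$ and has the perturbation property at all points of $K$ near $x_0$.*

All our bodies are small deformations of a ball by functions of the following kind.

**DEFINITION 2.3.** *Let $Z$ be a Hilbert space and $\sigma$ a nonnegative sublinear function on $\mathbb R^{k-1}$. A function $f:Z\to\mathbb R$ with bounded support is* of type $\sigma$ *if there are $r,\beta>0$ with the following property. On every open ball of radius $2r$ one has $f=\sigma\circ G$, for some smooth map $G$ on that ball with $\|G'\|\le\beta$ and $\|G''\|\le\beta$.*

**LEMMA 2.4.** *Let $f$ be of type $\sigma$, and let $X=Z\times\mathbb R$. For $\varepsilon>0$ small and $R$ large, put*

$$g(x)=\|x\|^2-R^2+\varepsilon f(z)\quad\text{for }x=(z,t),\qquad K=\{g\le0\}.\tag{2.4}$$

*Then the following statements hold.*

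(i) *The function $g$ is convex, $K$ is a convex body, and $N_K(x)=\mathbb R_+\partial g(x)$ on $\operatorname{bd}K$. If $f=\sigma\circ G$ near $z$, then*

$$\partial g(x)=\big\{2x+\varepsilon(G'(z)^*\zeta,0):\zeta\in\partial\sigma(G(z))\big\}.\tag{2.5}$$

(ii) *There is a continuous map $\xi:\operatorname{supp}f\to\operatorname{bd}K$ of the form $\xi(z)=(z,t(z))$ with $t(z)>0$.*

(iii) *For each $x_0\in K$, some single constraint of dimension $k$ describes $K$ and equals $g$ near $x_0$. For this constraint, all points of $K$ near $x_0$ are regular and have the perturbation property. In particular, $K$ is locally $k$-representable.*

*Proof.* Let $\kappa$ be a Lipschitz constant of $\sigma$, so that $f$ is $\kappa\beta$-Lipschitz. Choose $\varepsilon$ with $\varepsilon\kappa\beta\max\{1/2,2/r\}\le1$. Then choose $R>0$ with $\|z\|^2+\varepsilon f(z)<R^2$ on $\operatorname{supp}f$. We get $g(0)<0$, and (ii) holds with $t(z)=(R^2-\|z\|^2-\varepsilon f(z))^{1/2}$.

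Let $G$ be as in Definition 2.3, and suppose its domain contains the open ball of radius $r$ about $z^*$. Then

$$\varepsilon\sigma\big(G(z^*)+G'(z^*)v\big)\le\varepsilon f(z^*+v)+\|v\|^2\qquad\forall v\in Z.\tag{2.6}$$

For $\|v\|<r$ this follows from Taylor's formula. For $\|v\|\ge r$ it follows because the left side is at most $\varepsilon f(z^*+v)+2\varepsilon\kappa\beta\|v\|$.

Put $H(\tau,w)=\tau+\sigma(w)$ and $F_0(x)=(\|x\|^2-R^2,\varepsilon G(z))$. Then $g=H\circ F_0$ wherever $F_0$ is defined. By (2.6), the convexification of $H\circ F_0$ at $x^*=(z^*,t^*)$ is at most $g$ on all of $X$, with equality at $x^*$. Thus $g$ is a supremum of convex functions. The rest of (i) follows from Slater's condition $g(0)<0$ and from (2.1).

For (iii), let $x_0=(z_0,t_0)$ and take $G$ on the ball of radius $2r$ about $z_0$. Let $\phi:X\to[0,1]$ be smooth, equal to 1 near $x_0$, and supported in the ball of radius $r$ about $x_0$. Since $d_K^2$ is continuously differentiable, so is

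$$F=\phi F_0+(1-\phi)(d_K^2,0).$$

The function $A=H\circ F=\phi g+(1-\phi)d_K^2$ describes $K$ and equals $g$ near $x_0$. The perturbation property near $x_0$ follows from (i) and Proposition 2.1(ii). At a boundary point $x^*$ near $x_0$, the first inclusion in (2.2) follows from $\tilde A\le g$. The second follows from $\partial\tilde A(x^*)=\partial g(x^*)$ and (i). □

*Remark 2.1.* Our lower bounds also hold when the property is defined, as in [15], relative to a closed convex set $C$ whose interior contains $K$. Indeed, for $x^*\in K$ the equation $P_C(v)=x^*$ then means $v=x^*$. Some restriction on $C$ is necessary, since $C=K$ needs no constraints at all.

## 3. Lower bounds for arbitrary systems

We start with the infinite-dimensional example. It contains a projective space of corner points, and the two faces meeting at a corner are exchanged along a loop.

**THEOREM 3.1.** *Every infinite-dimensional real Hilbert space $X$ contains a locally 2-representable convex body $K$ with the following property. No system of finite dimension that describes $K$ has the perturbation property at every point of $K$.*

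*Proof.* Let $\mathcal H$ be a copy of $X$. Let $Z$ be the Hilbert space of pairs $(Q,b)$, where $Q$ is a symmetric Hilbert–Schmidt operator on $\mathcal H$ and $b\in\mathcal H$. Then $Z\times\mathbb R$ is isometric to $X$. For unit vectors $u\in\mathcal H$ put $z_u=(u\otimes u,0)$, and let $V$ be the set of these points.

Fix $u$ and apply the implicit function theorem to the equations $Qe=\lambda e$, $\|e\|^2=1$. We obtain $r\in(0,1/10)$ and smooth solutions $\lambda(Q)>1/2$ and $e(Q)$ on the ball $\|Q-u\otimes u\|<5r$, with $e(u\otimes u)=u$. After decreasing $r$, their first two derivatives are bounded there. By orthogonal invariance, $r$ and the bounds can be taken independent of $u$.

By the min-max principle, $\lambda(Q)$ is simple and is the only eigenvalue of $Q$ above $1/2$. Hence $\lambda(Q)$ and $\pm e(Q)$ do not depend on $u$, and on these balls

$$d_V^2(Q,b)=\|Q\|^2+\|b\|^2+1-2\lambda(Q).$$

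Choose a smooth function $\chi\ge0$ with $\chi(0)=1$ that vanishes on $[r^2,\infty)$. Define

$$f(Q,b)=\chi\big(d_V^2(Q,b)\big)\,|\langle b,e(Q)\rangle|$$

where $d_V<5r$, and $f=0$ elsewhere. An open ball of radius $2r$ either misses $\{d_V<r\}$ or lies within distance $5r$ of a single $z_u$. Thus $f$ is of type $\sigma$ for $\sigma(w)=|w|$ on $\mathbb R$. Let $K$ be given by Lemma 2.4.

Near $z_u$ we have $f=|G|$, where $G(z_u)=0$ and $\nabla G(z_u)=(0,u)$. By (2.5), the vector $w_u=((0,u),0)$ lies in the linear span of $N_K(\xi(z_u))$.

Now let (S) describe $K$ and have $D<\infty$. Since $z_{-u}=z_u$, the map

$$u\mapsto F'(\xi(z_u))\,w_u\in\mathbb R^D$$

is continuous and odd. By the Borsuk–Ulam theorem, it has a zero $u$ on the unit sphere of any $(D+1)$-dimensional subspace of $\mathcal H$. Then (2.3) fails at $\xi(z_u)$. □

*Remark 3.1.* The number 2 cannot be lowered. Let $K$ be locally 1-representable, with $0\in\operatorname{int}K$, and let $\gamma$ be its gauge. Near a boundary point, $N_K(x)\subseteq\mathbb R\nabla F(x)$ for one scalar function $F$. Hence $\partial\gamma(x)=\{\nabla F(x)/\langle\nabla F(x),x\rangle\}$ at nearby boundary points, and this vector depends continuously on $x$. So $\gamma^2-1\le0$ is one continuously differentiable constraint with the perturbation property throughout $K$.

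In $\mathbb R^n$, Whitney's theorem provides an embedded projective space of dimension about $n/2$. To get beyond $n/2$, we map a larger projective space into the boundary and let several of its sheets cross or merge.

**THEOREM 3.2.** *For all integers $n,k\ge2$ there is a locally $k$-representable convex body $K\subseteq\mathbb R^n$ with the following property. Every system that describes $K$ and has the perturbation property at all points of $K$ satisfies*

$$D\ge\Big(1-\frac1k\Big)(n-1).$$

*Proof.* Put $q=n-1$, and let $d\ge0$ be the largest integer with $kd<(k-1)q$. It suffices to obtain $D\ge d+1$.

The diagonal of $(\mathbb R^q)^k$ has codimension $(k-1)q>kd$. By multijet transversality [9, Chapter II], some smooth map $\mathbb{RP}^d\to\mathbb R^q$ takes no value at $k$ distinct points. Regard it as an even map $\varphi:S^d\to\mathbb R^q$. Each fiber of $\varphi$ consists of at most $k-1$ antipodal pairs.

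*Step 1: an odd family of functions.* Since the fibers are finite, we can cover $\varphi(S^d)$ by open balls $B_1,\dots,B_J$ and find vectors $a_j$ with $\langle a_j,u\rangle\ne0$ whenever $\varphi(u)\in B_j$. Choose smooth functions $\psi_j\ge0$, compactly supported in $B_j$, whose sum is positive on $\varphi(S^d)$. For $s\in\{-1,0,1\}^J$ put

$$\ell_s(z)=\sum_jc_js_j\psi_j(z),\qquad\Omega_s=\{z:s_j\psi_j(z)\ne0\text{ for some }j\}.$$

On $\Omega_s\times\mathbb R^J$, the sum is a submersion in $(z,c)$. By Sard's theorem we may fix $c$ so that 0 is a regular value of $\ell_s|_{\Omega_s}$ for every $s$.

Let $s(u)=(\operatorname{sgn}\langle a_j,u\rangle)_j$, and write $\ell_u$ for $\ell_{s(u)}$. Then $\ell_{-u}=-\ell_u$ and $\varphi(u)\in\Omega_{s(u)}$. For $z\in\mathbb R^q$, let $W(z)$ be the complement of the union of those sets $\operatorname{supp}\psi_j$ that miss $z$. This is an open neighborhood of $z$. If $\varphi(u)\in\operatorname{supp}\psi_j$, the $j$th sign is constant near $u$. Therefore

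$$\ell_{u'}=\ell_u\ \text{ on }W(\varphi(u))\quad\text{for all }u'\text{ near }u.\tag{3.1}$$

It follows that

$$\alpha(u)=\ell_u(\varphi(u)),\qquad w(u)=\nabla\ell_u(\varphi(u))$$

are continuous odd functions on $S^d$. By the choice of $c$, they have no common zero.

*Step 2: the body.* For each sign vector $s$ that occurs, let $E_s$ be the closure of $\{u:s(u)=s\}$. Fix $z_0\in\mathbb R^q$ and write its fiber as $\{\pm u_1,\dots,\pm u_l\}$, where $0\le l\le k-1$. By (3.1),

$$z_0\in\varphi(E_s)\ \Longrightarrow\ \ell_s=\pm\ell_{u_i}\text{ on }W(z_0)\text{ for some }i.\tag{3.2}$$

Choose an open ball $O(z_0)\subseteq W(z_0)$ about $z_0$ that has positive distance from every set $\varphi(E_s)$ missing $z_0$. Finitely many of these balls cover the closed 1-neighborhood of $\varphi(S^d)$. Let $\delta\in(0,1/2)$ be smaller than all the corresponding distances.

Take smooth functions $\theta_s\ge0$ that are positive on $\varphi(E_s)$ and supported in its $\delta$-neighborhood. Set

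$$f=\sum_s\theta_s|\ell_s|.$$

On a ball $O(z_0)$ of the finite cover, only the terms with $z_0\in\varphi(E_s)$ survive. Grouping them according to (3.2) gives

$$f=\sum_{i=1}^l|\Theta_i\ell_{u_i}|\quad\text{on }O(z_0),\tag{3.3}$$

where each $\Theta_i$ is a sum of some of the $\theta_s$. Using a Lebesgue number of the cover, we see that $f$ is of type $\sigma$, where $\sigma$ is the $\ell_1$-norm on $\mathbb R^{k-1}$. Let $K$ be given by Lemma 2.4.

Since $\alpha(u)$ and $w(u)$ do not both vanish, $\varphi(u)\in\operatorname{supp}f$. Put $x_u=\xi(\varphi(u))$. Suppose that $\alpha(u)=0$. In (3.3), the function $\Theta_i\ell_{u_i}$ whose group contains $s(u)$ then vanishes at $\varphi(u)$, and its gradient there is a nonzero multiple of $w(u)$. By (2.5),

$$\alpha(u)=0\ \Longrightarrow\ (w(u),0)\in\operatorname{span}N_K(x_u).\tag{3.4}$$

*Step 3: the bound.* Let (S) describe $K$, have $D<\infty$, and have the perturbation property throughout $K$. Define vectors in $\mathbb R\times\mathbb R^D$ by

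$$v_1(u)=\big(\alpha(u),\,F'(x_u)(w(u),0)\big),\qquad v_2(u)=\big(0,\,F'(x_u)(0,1)\big).$$

We claim that they are linearly independent. Suppose $av_1(u)+bv_2(u)=0$. Then $a\alpha(u)=0$, and $(aw(u),b)$ is orthogonal to $N_K(x_u)$ by (2.3). If $\alpha(u)\ne0$, then $a=0$. If $\alpha(u)=0$, then (3.4) gives $a\|w(u)\|^2=0$, so again $a=0$. Every element of $\partial g(x_u)$ has positive last coordinate, so $b=0$ as well.

The map $v_1$ is odd and $v_2$ is even. Hence the trivial bundle of rank $D+1$ over $\mathbb{RP}^d$ contains the sum of the tautological line bundle and a trivial line bundle. A complement has rank $D-1$ and total Stiefel–Whitney class

$$(1+\iota)^{-1}=1+\iota+\dots+\iota^d,$$

where $\iota$ is the first Stiefel–Whitney class of the tautological bundle [16, §4]. Since $\iota^d\ne0$, we conclude that $D-1\ge d$. □

## 4. Systems with prescribed multipliers

Let $K=\{g\le0\}$ be as in (2.4). A system (S) describing $K$ is said to *keep the multipliers of $g$* if

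$$\partial A(x)=\partial g(x)\qquad\forall x\in\operatorname{bd}K.\tag{4.1}$$

At a boundary point, $\partial A(x)$ consists of the sums in (1.1) with $\sum\lambda_i=1$. Thus (4.1) means that (S) produces the same perturbations as $g$, with $\sum\lambda_i$ in the role of the multiplier of $g$. It holds for every factorization $g=H\circ F$, including the trivial one of dimension $\dim X$.

In this section $p$ is an odd prime, and $\mu_p\subseteq\mathbb C$ is the group of $p$th roots of unity. We write $\check H^i$ for Čech, or equivalently sheaf, cohomology with coefficients in $\mathbb F=\mathbb Z/p$. Our reference for it is [6].

We use the theorem of Anderson and Klee on singular points [1], [19, §2.2]. For a compact convex set $\Delta\subseteq\mathbb R^d$ and a convex function $H:\mathbb R^d\to\mathbb R$, the sets

$$\{\zeta\in\Delta:\dim N_\Delta(\zeta)\ge j\},\qquad\{y\in\mathbb R^d:\dim\partial H(y)\ge j\}\tag{4.2}$$

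have Hausdorff dimension at most $d-j$ for $0\le j\le d$. Their covering dimension is therefore at most $d-j$ [10, Chapter VII].

The next lemma collects two standard facts. The first is in the spirit of Sklyarenko [20], and the second belongs to Smith theory.

**LEMMA 4.1.** *Let $\mathcal S$ be a compact subset of a Euclidean space.*

(i) *Let $\pi:\mathcal S\to\mathbb R^d$ be continuous. Suppose that $\{y:\check H^j(\pi^{-1}(y))\ne0\}$ has covering dimension at most $d-j$ for $j\le d$ and is empty for $j>d$. Then $\check H^i(\mathcal S)=0$ for $i>d$.*

(ii) *If $\mu_p$ acts freely on $\mathcal S$ and $\check H^i(\mathcal S)=0$ for $i>d$, then $\check H^i(\mathcal S/\mu_p)=0$ for $i>d$.*

*Proof.* (i) The stalks of the sheaf $R^j\pi_*\mathbb F$ on $\pi(\mathcal S)$ are the groups $\check H^j(\pi^{-1}(y))$. This sheaf is the direct limit of its subsheaves generated by finitely many local sections. Each such subsheaf has a finite filtration whose quotients are constant sheaves on locally closed sets $W$, extended by zero. These sets lie where the stalks are nonzero, so their compactly supported cohomology vanishes in degrees above $d-j$. On a compact space, cohomology commutes with direct limits. Hence $R^j\pi_*\mathbb F$ has no cohomology in degrees above $d-j$, and the Leray spectral sequence gives (i).

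(ii) Let $\pi$ be the quotient map. Since $\mathcal S/\mu_p$ has finite dimension, we may take the largest $i$ with $\check H^i(\mathcal S/\mu_p)\ne0$. Summation over fibers gives a surjection $\pi_*\mathbb F\to\mathbb F$. The powers of the augmentation ideal of $\mathbb F[\mu_p]$ filter its kernel with constant quotients, so the kernel has no cohomology in degree $i+1$. Thus $\check H^i(\mathcal S)$ maps onto $\check H^i(\mathcal S/\mu_p)$, and $i\le d$. □

The following vanishing result is the main tool. Its bound depends only on the dimension of the set being projected.

**LEMMA 4.2.** *Let $\mathcal C$ and $\Delta\ne\emptyset$ be finite-dimensional compact convex sets. Let $\Sigma\subseteq\mathbb R^2$ be a convex polygon and $V$ a set of vertices of $\Sigma$. Let $b:\mathcal C\times\Delta\to\Sigma$ be continuous and affine in each variable, and put*

$$\mathcal S=\{T\in\mathcal C:V\subseteq b(T,\Delta)\}.$$

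*Then $\check H^i(\mathcal S)=0$ for $i>\dim\Delta$.*

*Proof.* We use induction on the number of points of $V$. If $V$ is empty, $\mathcal S$ is convex. Otherwise pick $v\in V$, and identify the affine hull of $\Delta$ with $\mathbb R^d$. Consider the compact set

$$\mathcal P=\{(T,\zeta)\in\mathcal S\times\Delta:b(T,\zeta)=v\}.$$

Its projection onto $\mathcal S$ has nonempty convex fibers. By the Vietoris–Begle theorem, $\mathcal P$ and $\mathcal S$ have the same cohomology.

Now project $\mathcal P$ to $\Delta$. Let $\mathcal C_\zeta$ be the compact convex set $\{T\in\mathcal C:b(T,\zeta)=v\}$. The fiber over $\zeta$ is

$$\{T\in\mathcal C_\zeta:V\setminus\{v\}\subseteq b(T,\Delta)\}.\tag{4.3}$$

Let $T\in\mathcal C_\zeta$ and $a\in N_\Sigma(v)$. The affine function $\langle a,b(T,\cdot)\rangle$ attains its maximum over $\Delta$ at $\zeta$, so its gradient lies in $N_\Delta(\zeta)$. Because $v$ is a vertex, these vectors $a$ span $\mathbb R^2$. Hence, for all $T\in\mathcal C_\zeta$, the map $b(T,\cdot)$ factors through the orthogonal projection $\Pi$ onto $\operatorname{span}N_\Delta(\zeta)$.

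We may therefore replace $\Delta$ by $\Pi\Delta$ in (4.3). By induction, the fiber has no cohomology in degrees above $\dim N_\Delta(\zeta)$. The result follows from (4.2) and Lemma 4.1(i). □

From now on we identify $\mathbb C$ with $\mathbb R^2$. Put $\Sigma=\operatorname{conv}\mu_p$, and let $\sigma$ be its support function. The group $\mu_p$ acts on pairs $(y,T)$, where $y\in\mathbb R^D$ and $T:\mathbb C\to\mathbb R^D$ is real linear, by

$$\omega(y,T)=(y,T\circ\omega^{-1}).$$

**PROPOSITION 4.3.** *Let $H:\mathbb R^D\to\mathbb R$ be convex. Let $\mathcal R$ be a nonempty compact invariant set of pairs satisfying $T^*\partial H(y)=\Sigma$. Then $\mathcal R$ lies in a compact invariant set $\mathcal S$ on which $\mu_p$ acts freely and for which*

$$\check H^i(\mathcal S/\mu_p)=0\qquad\forall i>D.$$

*Proof.* For $0<\tau\le1$ put

$$e_\tau(y,T,w)=\frac{H(y+\tau Tw)-H(y)}{\tau}-\sigma(w).$$

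On the compact set $\mathcal R\times\{|w|\le1\}$, these continuous functions decrease to 0 as $\tau\downarrow0$. By Dini's theorem, their maxima $\eta(\tau)$ on that set tend to 0.

Let $\kappa$ bound $\|y\|$ and $\|T\|$ on $\mathcal R$. Let $\mathcal C$ consist of all pairs with $\|y\|\le\kappa$, $\|T\|\le\kappa$, and

$$e_\tau(y,T,w)\le\eta(\tau)\qquad\forall\tau\in(0,1],\ |w|\le1.$$

This set is compact and invariant, and it contains $\mathcal R$. For each fixed $y$ it is convex in $T$. Letting $\tau\downarrow0$ shows that $T^*\partial H(y)\subseteq\Sigma$ on $\mathcal C$. Define

$$\mathcal S=\{(y,T)\in\mathcal C:\mu_p\subseteq T^*\partial H(y)\}.$$

This set is invariant and contains $\mathcal R$. It is compact because $\partial H$ is locally bounded and has closed graph. On $\mathcal S$ the map $T$ is injective, so the action is free.

Apply Lemma 4.2 with $\Delta=\partial H(y)$ and $b(T,\zeta)=T^*\zeta$. It shows that the fiber of $\mathcal S$ over $y$ has no cohomology in degrees above $\dim\partial H(y)$. Now use (4.2) and both parts of Lemma 4.1. □

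It remains to find, inside $\mathbb R^q$, a covering with a nonzero characteristic class in degree close to $q$. For a complex line bundle $L$, let $c(L)$ denote its first Chern class modulo $p$.

**LEMMA 4.4.** *Let $1\le q<p$. There are an open set $U\subseteq\mathbb R^q$, a compact manifold $M\subseteq U$, a smooth complex line bundle $L$ on $U$, and an integer $h\ge0$ such that $L^{\otimes p}$ is trivial and*

$$c(L)^h|_M\ne0,\qquad q-\log_2q-5\le2h\le q.$$

*Proof.* For $j\ge0$, let $\Lambda$ be the line bundle on $(S^2)^j$ whose first Chern class is the sum of the $j$ standard generators. Let $M_j$ be the circle bundle of $\Lambda^{\otimes p}$, and let $L_j$ be the pullback of $\Lambda$ to $M_j$. Then $L_j^{\otimes p}$ is trivial.

The Euler class of this circle bundle vanishes modulo $p$. By the Gysin sequence, the cohomology of $(S^2)^j$ injects into that of $M_j$. Since $c(\Lambda)^j$ is $j!$ times the top generator, $c(L_j)^j\ne0$ for $j<p$.

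The tangent bundle of $M_j$ is the sum of a trivial line bundle and the pullback of the tangent bundle of $(S^2)^j$. So it is stably trivial. If $r\ge2j+2$, Whitney's theorem embeds $M_j$ in $\mathbb R^{2j+1+r}$. The normal bundle is stably trivial and has rank greater than $\dim M_j$, so it is trivial. Thus $M_j\times\mathbb R^r$ embeds as an open subset of $\mathbb R^{2j+1+r}$.

We now argue by recursion on $q$. For $q\le5$, take $U=\mathbb R^q$, $M$ a point, $L$ trivial, and $h=0$. For $q\ge6$, put

$$j=\lfloor(q-3)/4\rfloor,\qquad r=q-2j-1.$$

Then $2j+2\le r\le q/2+2$. Given data $U',M',L',h'$ for $r$, set

$$U=M_j\times U',\qquad M=M_j\times M',\qquad L=L_j\boxtimes L',\qquad h=j+h'.$$

Here $\boxtimes$ is the external tensor product, and $U$ is regarded as an open subset of $\mathbb R^q$. The class $c(L)^h|_M$ has the Künneth component $\binom hj\,c(L_j)^j\otimes c(L')^{h'}|_{M'}$. This is nonzero because $h<p$.

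Each step increases $q-2h$ by one. Since $r-4\le(q-4)/2$, there are at most $\log_2q$ steps. □

**THEOREM 4.5.** *For every $n\ge2$ there is a convex function $g$ on $\mathbb R^n$, with $g(0)<0$ and with $K=\{g\le0\}$ a convex body, such that the following statements hold.*

(i) *Near each point, $g$ is the composition of a convex function on $\mathbb R^3$ with a smooth map, and $K$ is locally 3-representable.*

(ii) *Every system that describes $K$ and keeps the multipliers of $g$ satisfies*

$$D\ge n-\log_2n-8.$$

*Proof.* Put $q=n-1$, choose an odd prime $p>q$, and take $U,M,L,h$ from Lemma 4.4. Fix a smooth trivialization of $L^{\otimes p}$. Then

$$\tilde U=\{v\in L:v^{\otimes p}=1\}$$

is a principal $\mu_p$-covering of $U$, and $L$ is the associated line bundle.

Choose a smooth section of the dual bundle $L^*$ that is transverse to the zero section. It defines a function $s:\tilde U\to\mathbb C$ that satisfies $s(\omega\tilde z)=\omega s(\tilde z)$ and has 0 as a regular value. Let $\theta\ge0$ be smooth, compactly supported in $U$, and equal to 1 on $M$. Since $\sigma$ is invariant under $\mu_p$, the formula

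$$f(z)=\sigma\big(\theta(z)s(\tilde z)\big),\qquad\tilde z\text{ over }z,$$

defines a function on $U$. Extended by zero, it is of type $\sigma$ on $\mathbb R^q$. Lemma 2.4 with $k=3$ gives $g$, $K$, and (i).

For (ii), let (S) satisfy (4.1) with $D<\infty$. We prove that $D\ge2h-2$, which suffices by Lemma 4.4. We may assume $h\ge2$.

Let $E\subseteq M$ be the set of zeros of the section in $M$, and let $\tilde E$ be its preimage in $\tilde U$. Then

$$c(L)^{h-1}|_E\ne0.\tag{4.4}$$

Otherwise, by the continuity of Čech cohomology, this class would vanish on a neighborhood of $E$ in $M$. The class $c(L)$ vanishes on $M\setminus E$, where $L$ is trivial. Their product $c(L)^h$ would then vanish on $M$, a contradiction.

Let $\tilde z\in\tilde E$ lie over $z$. Then $z\in\operatorname{supp}f$, and we put $x=\xi(z)$. By (2.5),

$$\partial g(x)=\{2x+\varepsilon(s'(\tilde z)^*\zeta,0):\zeta\in\Sigma\}.$$

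Consider the linear map

$$\mathbb R^q\times\mathbb R\to\mathbb R\times\mathbb C,\qquad(v,\tau)\mapsto\big(\langle x,(v,\tau)\rangle,\ \varepsilon s'(\tilde z)v\big).$$

It is onto, because $s'(\tilde z)$ is onto and the last coordinate of $x$ is positive. For $w\in\mathbb C$, let $J(\tilde z)w$ be the preimage of $(0,w)$ of least norm. The linear map $J(\tilde z)$ depends continuously on $\tilde z$, and

$$J(\tilde z)^*\partial g(x)=\Sigma,\qquad J(\omega\tilde z)=J(\tilde z)\circ\omega^{-1}.$$

Hence

$$\tilde z\mapsto(y,T)=\big(F(x),\,F'(x)J(\tilde z)\big)$$

is a continuous equivariant map on $\tilde E$. By the chain rule and (4.1),

$$T^*\partial H(y)=J(\tilde z)^*\partial A(x)=\Sigma.$$

Apply Proposition 4.3 to the image of this map. We obtain an equivariant map $\tilde E\to\mathcal S$ between free $\mu_p$-spaces. So the covering $\tilde E\to E$ is pulled back from $\mathcal S\to\mathcal S/\mu_p$, and $L|_E$ is pulled back from a line bundle on $\mathcal S/\mu_p$. By (4.4), $\check H^{2h-2}(\mathcal S/\mu_p)\ne0$. Therefore $2h-2\le D$. □

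*Remark 4.1.* The factorization $g=g\circ\mathrm{id}$ has dimension $n$, so Theorem 4.5 is optimal up to its logarithmic term. We do not know whether condition (4.1) can be dropped from that theorem. Without (4.1), the bound we prove for local dimension 3 is the value $2(n-1)/3$ of Theorem 3.2.
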